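# ITERATED LIMITING RECURSION AND PROGRAM MINIMIZATION BY A SINGLE SCAN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A short proof is given of Schubert's program minimization theorem. Suppose that programs are k-limiting r.e. in order of nondecreasing length, and that the descriptions in a given set are realizable and uniformly k-limiting decidable. The theorem asserts that a minimal program for each description can then be found k-limiting recursively, and that the set of all its minimal programs can be so found if the length measure is also k-limiting recursive. Both assertions are obtained, for every k ≥ 0 and for finite or infinite descriptions, from one scan of a table. The proof is self-contained and needs neither closure under composition and minimization nor the limit lemma.

**KEY WORDS AND PHRASES:** minimal programs, iterated limits, limiting recursion, program descriptions, identification by enumeration.

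## 1. INTRODUCTION

Gold [1] and Putnam [2] studied problems which a machine solves by making a sequence of guesses that settles on the right answer. Schubert [3] allowed the passage to the limit to be repeated k times, and asked how many repetitions are needed to find a shortest program fitting a realizable description. His main results, Theorems 3 and 4,¹ say that k limits are enough if they are enough both to list the programs by length and to test a program against a description. If they are also enough to compute lengths, all the shortest programs can be found.

Schubert's proof first shows that the k-limiting recursive functionals are closed under composition, and under minimization when the minimum exists. It then builds the solution with these operations. The shortest other route known to me is to convert the limits into an oracle by Shoenfield's limit lemma [4], search with the oracle, and convert back. That argument is brief when the conversions are quoted, but the work then lies in them.

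Here neither piece of theory is used. The obvious search reads finitely many rows of a table, and finitely many rows are eventually all guessed correctly. It is therefore enough to run the same search on a guessed table.

The ingredients are not new. For k = 1 the search is Gold's method of enumeration, applied in order of size as suggested by Feldman [5]. The remark that a halting computation consults finitely many values underlies the limit lemma. Taking the largest of several thresholds, evaluating all guesses at one stage, and cutting off a search at the first index occur in Schubert's Lemmas 1, 2 and 3 respectively. The simplification consists in applying these devices once, to the whole search, so that no intermediate quantity has to be shown k-limiting recursive.

Section 2 recalls the definitions, Section 3 contains the entire proof, and Section 4 compares it with the other two.

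## 2. PROGRAMS, DESCRIPTIONS AND ITERATED LIMITS

The setting is that of [3]. A programmable machine is fixed, and its programs are identified with their indices in $N=\{0,1,2,\ldots\}$. A *length measure* gives each program $x$ a length $|x|\in N$, no length being shared by infinitely many programs. It need not be recursive.

A set $\Delta$ of *descriptions* is given, coded either as integers or as total functions on $N$. The statement that program $x$ realizes description $\delta$ is written $P(\delta,x)$. A description is *realizable* if some program realizes it, and the shortest such programs are its *minimal programs*. A finite set $S$ of programs is always represented by its canonical index $\sum_{x\in S}2^x$.

**Definitions:** A *stage* is a tuple $n=(n_1,\ldots,n_k)\in N^k$. A statement $A(n)$ holds *eventually* if

$$(\exists m_1)(\forall n_1>m_1)\cdots(\exists m_k)(\forall n_k>m_k)\,A(n).$$

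Thus the *threshold* $m_j$ may depend on $n_1,\ldots,n_{j-1}$. For $k=0$ there are no quantifiers.

A functional is *recursive on* a set if one algorithm computes it at every point of that set. The algorithm may ask for values of any function argument. A functional $F$ is *k-limiting recursive* on $D$ if there is a $G$, recursive on $D\times N^k$, such that for each $d\in D$, eventually $G(d,n)=F(d)$.² Such a $G$ is said to *guess* $F$. The same definition with truth values gives the *k-limiting decidable* predicates.

The set $\Delta$ is *uniformly k-limiting decidable* if $P$ is k-limiting decidable on $\Delta\times N$. Programs are *k-limiting r.e. in order of nondecreasing length* if some k-limiting recursive $f$ maps $N$ onto $N$ with $|f(0)|\le|f(1)|\le\cdots$. Repetitions in this list are allowed.

## 3. THE MINIMIZATION THEOREM

Parts (a) and (b) below are Schubert's Theorems 3 and 4.

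**Theorem.** Given: $k\ge0$; a length measure under which programs are k-limiting r.e. in order of nondecreasing length; and a uniformly k-limiting decidable set $\Delta$ of realizable descriptions. Then:

(a) Some functional k-limiting recursive on $\Delta$ assigns to each $\delta$ one of its minimal programs.

(b) If the length measure is k-limiting recursive, the functional assigning to each $\delta$ the set of all its minimal programs is k-limiting recursive on $\Delta$.

**Proof:** Let $f$ be the enumeration. Let $g$, $Q$ and, in case (b), $\ell$ guess $f$, $P$ and the length measure. For $\delta\in\Delta$ consider the table whose row $i$, for $i=0,1,2,\ldots$, is

$$f(i),\qquad P(\delta,f(i)),\qquad |f(i)|. \tag{1}$$

In case (a), omit the last entry here and in (2) and (3) below. Call a row *marked* if its second entry is true.

*Scan* the table by reading down to the first marked row. In case (a), output its program. In case (b), read on until the length entry changes, and output the set of programs in the marked rows before the change.

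A marked row exists because $\delta$ is realizable and $f$ is onto. A later change of length occurs because the lengths are nondecreasing and unbounded. So the scan halts, and its output is correct because the table lists every program, in order of length. For $k=0$ the table is recursive and the proof is complete.

For $k\ge1$, let $G(\delta,n)$ be the output of the same scan on the finite table whose row $i$, for $i=0,\ldots,n_1$, is

$$g(i,n),\qquad Q(\delta,g(i,n),n),\qquad \ell(g(i,n),n), \tag{2}$$

with $G(\delta,n)=0$ if the rows run out. Then $G$ is recursive on $\Delta\times N^k$.

Fix $\delta$, and let $r$ be the number of the last row read in the scan of (1). Each of the finitely many statements

$$n_1\ge r,\qquad g(i,n)=f(i),\qquad Q(\delta,f(i),n)\equiv P(\delta,f(i)),\qquad \ell(f(i),n)=|f(i)|, \tag{3}$$

where $i\le r$, holds eventually. Hence they eventually hold together: take for $m_1$ the largest of their first thresholds; given $n_1>m_1$, take for $m_2$ the largest of their second thresholds; and so on. At any stage where they all hold, tables (1) and (2) agree in rows $0,\ldots,r$, so the two scans give the same output. Thus $G(\delta,n)$ eventually equals the output of the scan of (1). ∎

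Note that the extra assumption in (b) cannot simply be dropped. For any $A\subseteq N$ put $|2i|=2i$, and let $|2i+1|$ be $2i$ if $i\in A$ and $2i+1$ otherwise. The identity lists the programs in order of length, and the descriptions "the index is at least $2i$" are realizable and uniformly decidable. Program $2i+1$ is minimal for the $i$'th description exactly when $i\in A$. Different sets $A$ therefore give different functions in (b), while only countably many functions are k-limiting recursive.

## 4. REMARKS ON THE OTHER PROOFS

Schubert's argument passes through three lemmas and two corollaries, and then through two minimizations and a sum of variable length. Of those five auxiliary statements only Corollary 1.1 has a counterpart above, namely the sentence on thresholds following (3). The position of the first suitable program and the position at which the length next increases no longer need guessing procedures of their own. The number $r$ enters only the verification, where its existence is all that matters.

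Collecting the programs in a set also avoids two small repairs to the sum in his Theorem 4. That sum should stop before the first longer program rather than at it, and should count a repeated program only once.

The oracle argument has three steps:

1. The hypotheses are converted into computations from the k'th Turing jump of $\delta$, uniformly in $\delta$.
2. Table (1) is scanned with this oracle.
3. The resulting computation is converted back into a k-fold limit.

The conversions rest on the uniform limit lemma, for which see Brattka [6, Theorem 2.14]. For iterated limits see Criscuolo, Minicozzi and Trautteur [7] and Lu [8, Proposition L.2]. In its usual proof, the third step runs a computation against an approximate oracle under a time bound and observes that only finitely many answers matter, once for each of the k levels.

Written out in full, the oracle argument thus contains both the scan and the agreement argument of Section 3. The present proof dispenses with the rest: the jumps, their approximations, the level-by-level conversion, and the whole of the first step.

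## Footnotes

¹ Statements in [3] are numbered as in the 1973 version.

² This is Schubert's quantifier definition. It does not require the inner limits in $\lim_{n_1}\cdots\lim_{n_k}G$ to exist for all values of the outer indices. The theorem also holds, with the same $G$, if that requirement is added to both hypotheses and conclusion. Indeed, fix $\delta$ and $n_1,\ldots,n_j$, where $1\le j<k$. As functions of the remaining indices, the finitely many $g(i,n)$ with $i\le n_1$ then have eventual values $x_i$. Likewise $Q(\delta,x_i,n)$ and, in case (b), $\ell(x_i,n)$ have eventual values. Taking largest thresholds shows that table (2), and with it $G$, is eventually constant in the remaining indices. Since this is so for every $j$ and every choice of $n_1,\ldots,n_j$, all inner limits of $G$ exist.
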